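# THE NUMBER OF MAXIMA IN THE VALUE FUNCTION OF AN INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

Blair and Jeroslow showed that the value function of an integer program is built from linear functions by non-negative combinations, round-ups and maxima, and that erasing the round-ups leaves the value function of the linear relaxation. We ask how many additional maxima the passage in the other direction requires. Only maxima of two terms are counted; all other operations are free.

Consider programs that are feasible for every integer right-hand side and whose relaxation value can be computed with $k$ maxima. For the value function on integer right-hand sides we prove: (1) with the operations of Blair and Jeroslow, the worst case lies between $(3^k-1)/2$ and $3^k-1$ maxima, whether or not subexpressions are shared; (2) if constant terms are admitted and subexpressions are shared, $k(k+2)$ maxima suffice, with no increase in their depth of nesting, and $\Omega(k^2/\log^2k)$ can be necessary; (3) with constants but without sharing, $2^{\Omega(k/\log^2k)}$ can be necessary, for infinitely many $k$. We also give a program with $2k+1$ rows and $6k+3$ columns whose value has a formula with $O(k)$ operations if constants are admitted, and needs at least $2^{k-1}$ maxima if they are not.

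*Key words:* Integer Programming, Value Functions, Gomory Functions, Monotone Circuits.

## 1. Introduction

Let $G(v)$ denote the optimal value of the pure integer program

$$\begin{aligned}\min\quad&cx,\\ \text{subject to}\quad&Ax=v,\\ &x\ge0,\ x\text{ integer},\end{aligned}\tag{1.1}$$

and let $R(v)$ denote that of its linear relaxation. Our standing hypothesis is that

$$A\text{ is an integer matrix with }m\text{ rows, }c\text{ is rational, and }G(0)>-\infty.\tag{1.2}$$

We call (1.1) *complete* if it is consistent for every $v\in Z^m$.

Blair and Jeroslow (1982), cited below as BJ, proved that $G$ agrees, wherever it is finite, with a *Gomory function*. This is a function obtained from linear functions by non-negative combinations, round-ups $\lceil\ \rceil$ and maxima. Their Theorem 5.20 adds that any such expression for $G$ turns into an expression for $R$ when its round-ups are erased. So $G$ needs at least as many maxima as $R$. It is tempting to conclude that the maxima account for the linear program and the round-ups for integrality. We ask how far this is true: if $R$ can be written with $k$ maxima, and round-ups cost nothing, how many maxima does $G$ need?

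The answer depends on two conventions. The first is whether a subexpression may be computed once and used repeatedly (a *circuit*), or must be written out each time (a *formula*). The second is whether the initial functions are linear, as in BJ, or may have constant terms, as in Basu, Martin, Ryan and Wang (2019). The table gives our bounds on the worst case over complete programs for which $R$ has a circuit with at most $k$ maxima.

| Expression for $G$ | Lower bound | Upper bound |
|---|---|---|
| Circuit or formula, no constants | $(3^k-1)/2$ | $3^k-1$ |
| Formula with constants | $2^{\Omega(k/\log^2k)}$, for infinitely many $k$ | $3^k-1$ |
| Circuit with constants | $\Omega(k^2/\log^2k)$ | $k(k+2)$ |

Thus Theorem 5.20 of BJ has a converse with polynomial loss when constants and sharing are both allowed, and not otherwise. When it holds, the exponent of the loss is exactly two. The role of constants is the least expected part, since they are of no use for $R$ and are never needed merely to represent $G$. Section 7 shows that they give an exponential saving already for a small program that can be solved by inspection.

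The table has three limitations. It says nothing about the number of round-ups, which in our constructions depends on the data and can be very large. It concerns all integer right-hand sides; on a finite set of them no maxima are needed, by the proof of Lemma 3.2. Finally, the logarithmic gaps in its last two rows remain open. Programs that are not complete are covered by Corollary 3.3.

Earlier work on Gomory functions controls other features of the expression. Cook, Gerards, Schrijver and Tardos (1986) bound the Chvátal rank, that is, the nesting of round-ups, in terms of $A$. Williams (1996) constructs an expression without maxima for an integer program over a cone, an instance of the case $k=0$. Pudlák (1997) proved exponential lower bounds for circuits of arbitrary monotone real operations, but these count every operation, and so do not apply when round-ups are free. Circuits without round-ups are the input-convex networks of Hertrich and Loho (2024), who bound their number of maxima from below by extension complexity; see also Hertrich and Stargalla (2026). Bounds obtained by erasing round-ups depend only on $R$, and cannot exceed $k$ in our setting. We know of no earlier comparison of the two counts. Techniques that we borrow are credited where they occur.

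Section 2 fixes the model. Section 3 proves the quadratic upper bound, and Section 4 treats expressions without constants. Sections 5 and 6 prove the lower bounds for circuits and for formulas with constants. Section 7 works out the example.

We write $Z$ and $Q$ for the integers and the rationals, $\lambda v$ for an inner product, and $[n]$ for $\{1,\dots,n\}$. Logarithms are to base two. The parity of an integer $t$ is
$$\pi(t)=2\lceil t/2\rceil-t.$$

## 2. Circuits, carriers and selections; general background

**Definition 2.1.** A *circuit* in the variables $v=(v_1,\dots,v_m)$ is a finite list of *lines*. Each line has one of the following forms, where the *operands* $p,q$ are earlier lines:

(i) $\lambda v+\gamma$, with $\lambda\in Q^m$ and $\gamma\in Q$;

(ii) $\alpha p+\beta q$, with $\alpha,\beta>0$ rational;

(iii) $\lceil p\rceil$;

(iv) $\max\{p,q\}$.

The last line is the *output*. Lines from which no path leads to the output are discarded. The circuit *computes* $g$ if its output equals $g(v)$ for all $v\in Z^m$. Its *depth* is the largest number of maxima on a path.

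The circuit is *homogeneous* if every $\gamma$ is zero, and *polyhedral* if it is homogeneous and has no round-ups. It is a *formula* if no line occurs more than once as an operand.

The Gomory functions are the outputs of homogeneous circuits. The *Chvátal functions* are the outputs of homogeneous circuits without maxima.

The *carrier* $\tilde p$ of a line $p$ is the function obtained by erasing all round-ups and constants. By induction, $p-\tilde p$ is bounded, and it is non-negative in a homogeneous circuit. In particular $\tilde p(v)=\lim_{T\to\infty}p(Tv)/T$, so two circuits that compute the same function have the same output carrier.

We shall use the following results of BJ (Propositions 2.17 and 2.18, and Theorems 3.11, 5.1, 5.2 and 5.20).

**Theorem 2.2** (Blair and Jeroslow, 1982).

(i) *Every Gomory function is subadditive, and is a maximum of finitely many Chvátal functions.*

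(ii) *For every program (1.1) there are Gomory functions $f$ and $g$ such that (1.1) is consistent exactly when $f(v)\le0$, and then $G(v)=g(v)$. The carrier of any such $g$ equals $R$ wherever $R$ is finite.*

(iii) *Every Gomory function agrees on $Z^m$ with the value function of a complete program.*

The pairs $(G,R)$ arising from complete programs are therefore exactly the pairs consisting of a Gomory function on $Z^m$ and its carrier. We use the letter $R$ for the carrier as well.

**Definition 2.3.** Immediately before each maximum we insert two *branches*, each a copy of one operand, and we regard the branches as the operands of the maximum. Lines and branches are called *nodes*. The *slack* of a branch $e$ of the maximum $M$ is
$$s_e(v)=\tilde M(v)-\tilde e(v)\ge0.$$

A *selection* $\sigma$ picks one branch of every maximum. It *uses* a node if some path from that node to the output enters maxima only through picked branches. For a branch $e$, let $y_\sigma(e)$ be the sum, over all such paths from $e$, of the product of the multipliers $\alpha,\beta$ on the path. Thus $y_\sigma(e)\ge0$, with strict inequality exactly when $\sigma$ uses $e$.

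Replacing each maximum by its picked branch turns the output $g$ into a function $g_\sigma$. Its carrier is linear, and we write it $\lambda_\sigma v$.

**Proposition 2.4.** *Let a circuit have output $g$ with carrier $R$. Then:*

(i) $g(v)=\max_\sigma g_\sigma(v)$ *and* $R(v)=\max_\sigma\lambda_\sigma v$;

(ii) *there is an integer $N\ge1$ such that $g_\sigma(v+Nz)=g_\sigma(v)+N\lambda_\sigma z$ for all $\sigma$ and all $v,z\in Z^m$;*

(iii) *for all $\sigma$ and $v$,*
$$R(v)-\lambda_\sigma v=\sum_e y_\sigma(e)s_e(v).\tag{2.1}$$

**Proof.** All operations are non-decreasing, so $g_\sigma\le g$. Equality holds at $v$ if $\sigma$ picks at each maximum a branch of largest value at $v$. The same argument applies to carriers, and (i) follows.

For (ii), let $N$ clear the denominators of the linear carriers of all lines under all selections, and use induction on the lines.

For (iii), erase round-ups and constants, make the selection $\sigma$, and add the number $s_e(v)$ at each branch $e$. By induction every line $p$ then has the value $\tilde p(v)$, so the output is $R(v)$. By linearity the output is also $\lambda_\sigma v+\sum_e y_\sigma(e)s_e(v)$. ∎

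A vector $\lambda$ is *tight* for $d$ if $\lambda d=R(d)$, and a selection $\sigma$ is tight for $d$ if $\lambda_\sigma$ is. By (2.1),

$$\sigma\text{ is tight for }d\iff s_e(d)=0\text{ for every branch }e\text{ used by }\sigma.\tag{2.2}$$

**Remark.** Identity (2.1) is the factorization of slacks, in the sense of Yannakakis (1991), that belongs to the extended formulation given by a circuit (Hertrich and Loho, 2024).

## 3. Quadratically many maxima suffice

The main result of this section is:

**Theorem 3.1.** *Let $g$ be a Gomory function whose carrier $R$ is computed by a polyhedral circuit with $k$ maxima. Then $g$ is computed on $Z^m$ by a circuit, with constants, that has at most $k(k+2)$ maxima and no greater depth.*

Since round-ups and constants can be erased, it follows that for a complete program the least depths of circuits for $G$ and for $R$ are equal.

We first show that round-ups can compare two quantities whose difference is bounded.

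**Lemma 3.2.** *Let $p$ and $q$ be lines such that $p-q$ is bounded on $Z^m$. Then $\max\{p,q\}$ and $\min\{p,q\}$ can be computed by appending lines of types* (i)–(iii). *For the maximum, no constants are needed.*

**Proof.** After scaling, $p$ and $q$ are integer-valued on $Z^m$, and $|p-q|\le K$ for an integer $K\ge1$. Then
$$\Big\lceil\frac{Kp+q}{K+1}\Big\rceil=\begin{cases}p+1&\text{if }p<q,\\p&\text{otherwise,}\end{cases}\qquad
\Big\lceil\frac{Kp+q-K}{K+1}\Big\rceil=\begin{cases}p-1&\text{if }p>q,\\p&\text{otherwise.}\end{cases}$$
Replacing $p$ by the first expression $K$ times in succession gives the maximum. The second expression gives the minimum in the same way. ∎

The Chvátal functions whose maximum is $g$ are usually far apart, so the lemma does not apply to them. We shall raise each of them to within a bounded distance of $R$ without exceeding $g$. The same $2k$ perturbed copies of the circuit for $R$ will serve for all of them.

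**Proof of Theorem 3.1.** Write $g=\max_lf_l$, where the $f_l$ are finitely many Chvátal functions with carriers $\mu_lv$. Choose an integer $B>0$ with
$$0\le f_l(v)-\mu_lv\le B\quad\text{for all }l\text{ and }v.\tag{3.1}$$
Then $R(v)=\max_l\mu_lv$ and $R\le g\le R+B$. If $k=0$, then $R$ is linear, all $\mu_l$ coincide, and Lemma 3.2 finishes the proof. Assume $k\ge1$. Branches and selections will refer to the given circuit for $R$.

Since $\mu_lv\le\max_\sigma\lambda_\sigma v$ for all $v$, the vector $\mu_l$ is a convex combination of the $\lambda_\sigma$. Let $y_l$ be the same combination of the $y_\sigma$, and put $E_l=\{e\mid y_l(e)>0\}$. This set is non-empty, because every selection uses a branch of the last maximum. By (2.1),
$$R(v)-\mu_lv=\sum_{e\in E_l}y_l(e)s_e(v).\tag{3.2}$$

Choose an integer $K$ with $Ky_l(e)>B$ for all $l$ and all $e\in E_l$. Let $h_e$ be the output of the circuit when the constant $K$ is added at the single branch $e$. Thus
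$$h_e(v)=\max_\sigma\{\lambda_\sigma v+Ky_\sigma(e)\}.$$
With $L=K\max_{\sigma,e}y_\sigma(e)$ we have
$$R\le h_e\le R+L,\tag{3.3}$$
$$h_e(v)>\mu_lv+B\quad\text{if }e\in E_l,\tag{3.4}$$
$$h_e(v)=R(v)\quad\text{if }s_e(v)\ge K.\tag{3.5}$$
Here (3.4) holds because a maximum is at least any convex combination of its terms. For (3.5), note that (2.1) gives $\lambda_\sigma v+Ky_\sigma(e)\le R(v)-y_\sigma(e)(s_e(v)-K)$.

Choose an integer $N$ with $N\ge L+K\sum_ey_l(e)$ for all $l$, and define
$$H_l=\min_{e\in E_l}h_e-B,\qquad\psi_l(v)=f_l(v)+N\Big\lceil\frac{H_l(v)-\mu_lv}{N}\Big\rceil-N.\tag{3.6}$$
We claim that
$$f_l\le\psi_l\le g.\tag{3.7}$$
By (3.4) the round-up in (3.6) is at least one, which is the first inequality. For the second there are two cases.

If $s_e(v)<K$ for all $e\in E_l$, then $H_l(v)-\mu_lv\le N$ by (3.2) and (3.3). Hence $\psi_l(v)=f_l(v)\le g(v)$.

Otherwise $H_l(v)=R(v)-B$, by (3.3) and (3.5). Using (3.1),
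$$\psi_l(v)<f_l(v)+H_l(v)-\mu_lv\le R(v)\le g(v).$$

This proves (3.7), and so $g=\max_l\psi_l$. Moreover
$$R(v)+B\ge\psi_l(v)\ge f_l(v)+H_l(v)-\mu_lv-N\ge R(v)-B-N.$$
Thus the $\psi_l$, like the $h_e$, lie within a bounded distance of each other. By Lemma 3.2, the minima in (3.6) and the maximum over $l$ can be formed with no line of type (iv).

It remains to count the maxima needed for the $h_e$. Keep one copy of the given circuit. For a branch of its $j$th maximum, only the maxima numbered $j,\dots,k$ have to be computed again. The total is at most
$$k+2\sum_{j=1}^k(k-j+1)=k(k+2),$$
and the depth has not increased. ∎

When the program is not complete, the description of the relaxation has to include its domain.

**Corollary 3.3.** *Suppose polyhedral circuits with $k$ maxima in all compute functions $S$ and $R_0$, such that the relaxation of (1.1) is consistent exactly when $S(v)\le0$, and then has value $R_0(v)$. Then there are circuits with constants, each with at most $(k+1)(k+3)$ maxima, that compute functions $f'$ and $g'$ with the following property. For $v\in Z^m$, (1.1) is consistent exactly when $f'(v)\le0$, and then $G(v)=g'(v)$.*

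**Proof.** Take $f,g$ from Theorem 2.2(ii), and put $S^+=\max\{S,0\}$. If $v$ is rational and $S(v)\le0$, then $\tilde g(v)=R_0(v)$. Also $\tilde f(v)\le0$, because (1.1) is consistent for some positive multiple of $v$ and $\tilde f\le f$.

Cover the space by finitely many rational polyhedral cones on each of which $\tilde f,\tilde g,R_0,S^+$ are all linear. For a large integer $\Lambda$, the inequalities
$$\tilde f\le\Lambda S^+,\qquad\tilde g\le R_0+\Lambda S^+$$
hold at the finitely many generators of these cones, and hence everywhere. The Gomory functions $f'=\max\{f,\Lambda S^+\}$ and $g'=\max\{g,R_0+\Lambda S^+\}$ have the stated property. Their carriers are $\Lambda S^+$ and $R_0+\Lambda S^+$, which need at most $k+1$ maxima, so Theorem 3.1 applies. ∎

## 4. Without constants, the order of growth is $3^k$

The two main results of this section are:

**Theorem 4.1.** *For every $k\ge1$ there is a complete program with right-hand side $(u_1,\dots,u_k,t)$ and relaxation value $\sum_i|u_i|$, such that every homogeneous circuit computing its value function has at least $(3^k-1)/2$ maxima.*

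**Theorem 4.2.** *Under the hypothesis of Theorem 3.1, $g$ agrees on $Z^m$ with a maximum of at most $3^k$ Chvátal functions. Hence it is computed by a homogeneous formula with at most $3^k-1$ maxima.*

The lower bound comes from the right-hand sides at which $G=R$. In a homogeneous circuit an excess created by rounding can never be removed, so at such a point all the relevant round-ups must be exact. Each branch can impose only one lattice condition of this kind.

Split the variables as $v=(u,t)$, with $u\in Z^k$ and $t\in Z^{m-k}$, and suppose the carrier of $g$ is a function $R(u)$ of $u$ alone. For $d\in Z^k$ define
$$L(d)=\{t\in Z^{m-k}\mid g(n!\,d,t)=R(n!\,d)\text{ for all large }n\}.\tag{4.1}$$

**Lemma 4.3.** *If such a function $g$ is computed by a homogeneous circuit with $r$ maxima, there is a family of at most $2r+1$ subgroups of $Z^{m-k}$ such that every $L(d)$ is an intersection of members of the family.*

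**Proof.** Since $\lambda_\sigma(0,t)\le R(0)=0$ for all $t$, we have $\lambda_\sigma(0,t)=0$. So every selection is tight for $(0,t)$. Every branch is used by some selection, as one sees by following a path to the output. By (2.2), all slacks vanish at $(0,t)$. It follows by induction that, for each node $p$, the function $\tilde p(0,t)$ is linear in $t$ and is unchanged by any selection.

Call a round-up $\lceil p\rceil$ *exact at* $t$ if $\tilde p(0,t)$ is an integer. The vectors $t$ at which it is exact form a subgroup. We have $g_\sigma(0,t)\ge0$, and we claim that equality holds precisely when all round-ups used by $\sigma$ are exact at $t$. If they are, every used node equals its carrier at $(0,t)$ under $\sigma$, by induction. If one is not, it exceeds its carrier. The excess persists along a path to the output, because multipliers are positive and no node is below its carrier. This proves the claim.

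For a branch $e$, let $L_e$ be the subgroup on which all round-ups that reach $e$ by a path free of maxima are exact. Define $L_0$ in the same way for the output. The claim says that
$$\{t\mid g_\sigma(0,t)=0\}=L_0\cap\bigcap\{L_e\mid\sigma\text{ uses }e\}.\tag{4.2}$$

By Proposition 2.4, for $T=n!$ with $n$ large,
$$g(Td,t)-R(Td)=\max_\sigma\big\{g_\sigma(0,t)-T\big(R(d)-\lambda_\sigma(d,0)\big)\big\},$$
and only selections tight for $(d,0)$ matter in this maximum. So $L(d)$ is the intersection of the sets (4.2) over those selections. ∎

**Proof of Theorem 4.1.** Assign distinct primes $p_\lambda$ to the vectors $\lambda\in\{-1,0,1\}^k$, and let
$$g(u,t)=\max_\lambda\{\lambda u+p_\lambda\lceil t/p_\lambda\rceil-t\}.$$
This is a Gomory function with carrier $\sum_i|u_i|$, so Theorem 2.2 supplies the program.

For $d,\lambda\in\{-1,0,1\}^k$ write $\lambda\succeq d$ if $\lambda_i=d_i$ whenever $d_i\ne0$. This is a partial order, and $\lambda$ is tight for $d$ exactly when $\lambda\succeq d$. Hence $L(d)$ consists of the common multiples of the primes $p_\lambda$ with $\lambda\succeq d$. Put $t_d=\prod_{\lambda\ne d}p_\lambda$. Then $t_d\notin L(d')$ exactly when $d\succeq d'$.

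In particular $t_d\notin L(d)$. So the family of Lemma 4.3 has a member $H_d$ that contains $L(d)$ but not $t_d$. If $H_d=H_{d'}$, then $t_d\notin L(d')$ and $t_{d'}\notin L(d)$, whence $d=d'$. Therefore $2r+1\ge3^k$. ∎

For the upper bound we need to know that the value function of a group problem, in the sense of Gomory (1969), requires no maxima. Compare Williams (1996).

**Lemma 4.4.** *Let $\varphi:Z^m\to Q$ be subadditive with $\varphi(0)=0$. Suppose that, for some $\mu\in Q^m$ and some integer $N\ge1$, we have $\varphi(v+Nz)=\varphi(v)+N\mu z$ for all $v,z\in Z^m$. Then $\varphi$ agrees on $Z^m$ with a Chvátal function.*

**Proof.** Form the program whose columns are the vectors in $\{0,\dots,N-1\}^m$ and $\pm N$ times the unit vectors, where column $a$ has cost $\varphi(a)$. Subadditivity gives $G\ge\varphi$, and reduction modulo $N$ gives $G\le\varphi$. By Theorem 2.2, $\varphi$ is a finite maximum of Chvátal functions on $Z^m$. The carrier of each is linear and is bounded above on $Z^m$ by $\mu v$ plus a constant, so it equals $\mu v$. Lemma 3.2 now removes the maxima without introducing constants. ∎

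**Proof of Theorem 4.2.** Take $f_l,\mu_l,B$ as in (3.1). Let $P$ be the convex hull of the vectors $\lambda_\sigma$ of the given circuit for $R$. It contains all the $\mu_l$. By (2.2), the face of $P$ that maximizes a direction $d$ is determined by the set of branches with zero slack at $d$. There are three possibilities at each maximum, so $P$ has at most $3^k$ non-empty faces.

Group the $\mu_l$ by the face $F$ that contains them in its relative interior, and choose one representative $\mu_F$ from each group. Write $\rho_l(v)=R(v)-\mu_lv$ and $\rho_F(v)=R(v)-\mu_Fv$; both are non-negative. There is a constant $\kappa\ge1$ such that, whenever $\mu_l$ belongs to the group of $F$,
$$\rho_l\le\kappa\rho_F,\qquad\rho_F\le\kappa\rho_l.\tag{4.3}$$
Indeed, for large $\kappa$ we can write $\mu_F=\kappa^{-1}\mu_l+(1-\kappa^{-1})\mu'$ with $\mu'\in F$, and likewise with $\mu_F$ and $\mu_l$ exchanged.

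Choose an integer $N_0\ge1$ such that each $N_0\mu_l$ is integral and each $f_l(v)-\mu_lv$ is periodic modulo $N_0Z^m$. Let $N=N_0N_1$, with an integer $N_1>2\kappa(\kappa+1)B$, and define
$$\varphi_F(v)=\mu_Fv+\min\{g(w)-\mu_Fw\mid w\in v+NZ^m\}.$$
The minimum exists, because its terms are non-negative and have bounded denominators. As $g$ is subadditive, $\varphi_F$ satisfies the hypotheses of Lemma 4.4. Clearly $\varphi_F\le g$. It remains to find, for each $v\in Z^m$, a face with $\varphi_F(v)\ge g(v)$.

Choose $l$ with $f_l(v)=g(v)$, let $F$ be its face, and let $w$ attain the minimum. Then $\rho_l(v)\le B$, so $\rho_F(v)\le\kappa B$, and
$$\rho_F(w)\le g(w)-\mu_Fw\le g(v)-\mu_Fv\le(\kappa+1)B.$$
By (4.3), $\rho_l(w)\le\kappa(\kappa+1)B$. The number
$$(\mu_l-\mu_F)(w-v)=\rho_F(w)-\rho_l(w)-\rho_F(v)+\rho_l(v)$$
is therefore smaller than $N_1$ in absolute value. It is a multiple of $N_1$, so it is zero. Consequently
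$$\varphi_F(v)=\mu_l(v-w)+g(w)\ge\mu_l(v-w)+f_l(w)=f_l(v)=g(v).\qquad∎$$

**Remark.** Attaching a group problem to each face of the dual polyhedron follows the extended group relaxations of Wolsey (1971) and of Hoşten and Thomas (2003).

## 5. Nearly quadratically many maxima are necessary

From now on constants are allowed, and Lemma 4.3 is no longer available. We show that the exponent in Theorem 3.1 cannot be lowered.

**Theorem 5.1.** *For all large $n$ there is a complete program with $4n+1$ rows whose relaxation value is computed by a polyhedral circuit with $4n-2$ maxima, while every circuit computing its value function has at least*
$$\frac{n^2}{192\lceil3\log n\rceil^2}$$
*maxima.*

Here and in Section 6 we use Gomory functions of the form
$$g(w,t)=\max_{\lambda\in V}\{\lambda w+\varepsilon(\lambda)\pi(t)\},\tag{5.1}$$
where $V\subset Z^{m-1}$ is finite and $\varepsilon:V\to\{0,1\}$. The carrier is $R(w)=\max_{\lambda\in V}\lambda w$. We identify a vector $d\in Z^{m-1}$ with $(d,0)$.

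Fix a circuit computing $g$. A finite set $D\subset Z^{m-1}$ *cuts* the branch $e$ if $s_e(d)>0$ for some $d\in D$. Evaluate the circuit at $(w,t)=(0,1)$, but give every cut branch the value $-\infty$. A line of type (ii) or (iii) with an operand $-\infty$ also has the value $-\infty$. Let $\nu[D]$ be the resulting value of the node $\nu$.

**Lemma 5.2.** *Suppose the set $V_D$ of members of $V$ that are tight for all $d\in D$ is non-empty. Then the output has the value $\max\{\varepsilon(\lambda)\mid\lambda\in V_D\}$.*

**Proof.** As in Proposition 2.4(i), the value of the output is the maximum of $g_\sigma(0,1)$ over the selections that use no cut branch. By (2.2) these are the selections tight for all $d\in D$.

Let $d^*$ be the sum of the members of $D$. Since $V_D\neq\emptyset$, we have $R(d^*)=\sum_{d\in D}R(d)$. So a selection, or a member of $V$, is tight for all $d\in D$ exactly when it is tight for $d^*$. Now let $T$ be a large multiple of the integer $N$ of Proposition 2.4(ii). By that proposition, $g(Td^*,1)-TR(d^*)$ equals the value of the output just described. By (5.1) it also equals $\max\{\varepsilon(\lambda)\mid\lambda\in V_D\}$. ∎

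We now construct the program. Put $b=\lceil3\log n\rceil$. For large $n$ there are sets $S_1,\dots,S_n\subseteq[n]$ such that
$$|S_j\cap S_{j'}|\ge n/8\quad\text{for all }j,j',\tag{5.2}$$
$$\Big|\bigcap_{j\in U}S_j\Big|<b\quad\text{whenever }|U|\ge b.\tag{5.3}$$
Indeed, for independent uniformly random subsets, (5.2) fails with probability at most $n^2e^{-n/32}$ by Hoeffding's inequality, and (5.3) fails with probability at most $n^{2b}2^{-b^2}\le n^{-b}$.

Let $w=(z,u,z',u')$, each part having $n$ coordinates. Let $V$ consist of the coefficient vectors of the linear functions
$$z_j+\sum_{i\in I}u_i+z'_{j'}+\sum_{i\in I'}u'_i\qquad(j,j'\in[n],\ I\subseteq S_j,\ I'\subseteq S_{j'}),\tag{5.4}$$
and put $\varepsilon=1$ exactly when $I\cap I'\ne\emptyset$. Theorem 2.2 supplies a complete program with value function (5.1) and relaxation value
$$R=\max_j\Big\{z_j+\sum_{i\in S_j}\max\{0,u_i\}\Big\}+\max_{j}\Big\{z'_j+\sum_{i\in S_j}\max\{0,u'_i\}\Big\}.$$
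This is computed with $2n+2(n-1)$ maxima.

The idea of the proof is as follows. For each pair $(j,j')$, Lemma 5.2 makes the circuit decide whether two subsets of $S_j\cap S_{j'}$ meet. Convexity allows a node that serves many indices $j$ to take account of only a few coordinates $u_i$. The decision must therefore pass through branches that serve few indices, and each pair needs many such branches.

Fix a circuit computing $g$. Let $a_j$ and $d_i$ be the negative unit vectors of the coordinates $z_j$ and $u_i$, and put
$$\bar d_i=-d_i+\sum_{l:\,i\in S_l}a_l.$$
From (5.4), $R(a_j)=R(d_i)=R(\bar d_i)=0$.

For a node $\nu$, let $U(\nu)$ be the set of those $j$ for which $\nu$ is used by some selection that is tight for all $a_l$ with $l\ne j$. Three properties follow from the definition. The output has $U=[n]$. The set $U$ of a maximum contains that of either branch. The set $U$ of any other node is contained in that of each of its operands.

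Call $\nu$ *common* if $|U(\nu)|\ge b$, and define
$$\theta_\nu(i)=\tilde\nu(d_i)+\tilde\nu(\bar d_i)-\sum_{l:\,i\in S_l}\tilde\nu(a_l).\tag{5.5}$$
This number is zero at lines of type (i) and at the output. It is unchanged in passing to a round-up or a branch, and $\theta_{\alpha p+\beta q}=\alpha\theta_p+\beta\theta_q$. For a branch $e$ of the maximum $M$,
$$\theta_M(i)-\theta_e(i)=s_e(d_i)+s_e(\bar d_i)-\sum_{l:\,i\in S_l}s_e(a_l).\tag{5.6}$$
The same definitions for the primed coordinates give $a'_j$, $d'_i$, $U'$ and $\theta'$.

**Lemma 5.3.** (i) *If $\nu$ is common, then $\theta_\nu(i)\ne0$ for fewer than $b$ indices $i$.*

(ii) *If $e$ is a common branch of $M$, then $\theta_M(i)\ge\theta_e(i)+s_e(d_i)$ for all $i$.*

**Proof.** Let $j\in U(\nu)$, with $\sigma$ the corresponding selection, and let $i\notin S_j$. The vector $\lambda_\sigma$ lies in the convex hull of $V$. Being tight for all $a_l$ with $l\ne j$, it is a convex combination of vectors (5.4) whose first index is $j$. So $\sigma$ is tight for $d_i$, for $\bar d_i$, and for each $a_l$ with $i\in S_l$. By (2.2), the right side of (5.6) vanishes for every branch used by $\sigma$. Induction over the used nodes gives $\theta_\nu(i)=0$. Thus $\theta_\nu$ is supported in $\bigcap_{j\in U(\nu)}S_j$, and (5.3) gives (i).

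If $e$ is common, then for every $l$ the set $U(e)$ contains some $j\ne l$. Hence $s_e(a_l)=0$ by (2.2), and (ii) follows from (5.6). ∎

Now fix a pair $(j,j')$. A branch $e$ is *left special* if $j\in U(e)$ and $|U(e)|<b$. It is *right special* if $j'\in U'(e)$ and $|U'(e)|<b$. It is *special* if it is either. Let $\tau$ be the number of special branches.

Let $E$ be the set of those $i$ for which some maximum $M$ with a special branch satisfies
$$\big(|U(M)|\ge b\text{ and }\theta_M(i)\ne0\big)\quad\text{or}\quad\big(|U'(M)|\ge b\text{ and }\theta'_M(i)\ne0\big).$$
Put $W=(S_j\cap S_{j'})\setminus E$. By (5.2), Lemma 5.3(i) and its primed form,
$$|W|\ge n/8-2\tau b.\tag{5.7}$$

For $J,J'\subseteq W$ let
$$D(J,J')=\{a_l\mid l\ne j\}\cup\{a'_l\mid l\ne j'\}\cup\{d_i\mid i\in[n]\setminus J\}\cup\{d'_i\mid i\in[n]\setminus J'\}.$$
By Lemma 5.2, the output has value one under $D(J,J')$ if $J\cap J'\ne\emptyset$, and zero otherwise. For $i\in W$ and $J\subseteq W$ write
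$$X_\nu(i)=\nu[D(\{i\},\{i\})],\qquad Y_\nu(J)=\nu[D(J,W\setminus J)].$$

For each $i\in W$ fix a selection $\sigma_i$ that picks at every maximum a branch with largest $X_e(i)$. All nodes used by $\sigma_i$ have finite $X_\nu(i)$, so $\sigma_i$ uses no branch cut by $D(\{i\},\{i\})$. Hence $j\in U(\nu)$ and $j'\in U'(\nu)$ for every node $\nu$ it uses. In particular, a branch used by $\sigma_i$ is either common or left special.

Call $\nu$ *critical* for $(i,J)$ if $\sigma_i$ uses $\nu$ and $X_\nu(i)>Y_\nu(J)$. The output is always critical.

**Lemma 5.4.** *Let $i\in W$ and $J\subseteq W$. Some special branch is critical for $(i,J)$. The first such branch in the circuit is left special if $i\notin J$, and right special if $i\in J$.*

**Proof.** We treat $i\notin J$. The other case follows by exchanging primed and unprimed objects.

We first show, by induction along the circuit, that
$$\theta_\nu(i)\ge0\quad\text{for every common node }\nu\text{ used by }\sigma_i.\tag{5.8}$$
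If $\nu$ is not a maximum, its operands, if any, are common and used, and the assertion is clear. If $\nu$ is a maximum whose picked branch is common, apply Lemma 5.3(ii). If the picked branch is not common, it is special, and then $\theta_\nu(i)=0$ because $i\notin E$.

Let $\nu$ be the first critical special branch, or the output if there is none. Suppose, for a contradiction, that $\nu$ is not a left special branch.

No line of type (i) is critical. By monotonicity, a critical node has a critical operand unless it is a branch cut by $D(J,W\setminus J)$; at a maximum this operand is the picked branch. Tracing backwards from $\nu$, we obtain a path of critical nodes that begins at such a cut branch $e$. This branch is not cut by $D(\{i\},\{i\})$, and the only member of $D(J,W\setminus J)$ outside that set is $d_i$. Therefore
$$s_e(d_i)>0.$$
If $\nu$ is a branch, extend the path by one step, to its maximum.

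By the choice of $\nu$ and our supposition, no branch on the path is left special. So all these branches are common. The last node is common, being the output or the maximum of a common branch. Every other node on the path is an operand of a node that is not a maximum, so by backward induction all nodes on the path are common.

By (5.8) and Lemma 5.3(ii), $\theta(i)$ is positive at the maximum of $e$. It stays positive along the path. At a maximum this follows from Lemma 5.3(ii), and at a line $\alpha p+\beta q$ from (5.8) applied to the other operand. Thus $\theta(i)>0$ at the last node. But that node is either the output, where $\theta(i)=0$, or a common maximum with a special branch, where $\theta(i)=0$ because $i\notin E$. This is the desired contradiction. ∎

**Proof of Theorem 5.1.** Suppose the circuit has $r<n^2/(192b^2)$ maxima. Choose $(j,j')$ uniformly at random. Each of the $2r$ branches is left special with probability less than $b/n$, is right special with probability less than $b/n$, and is both with probability less than $b^2/n^2$. So $\tau>8rb/n$ has probability at most $1/2$, and some branch is special on both sides with probability less than $1/96$. Fix a pair for which neither happens.

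For a special branch $e$ and $J\subseteq W$, consider the set
$$C_e(J)=\{i\in W\mid\sigma_i\text{ uses }e\text{ and }X_e(i)>Y_e(J)\}.$$
It depends on $J$ only through the threshold $Y_e(J)$, so it takes at most $n+1$ values. By Lemma 5.4, and because no branch is special on both sides, the $\tau$ sets $C_e(J)$ determine $J$. Hence
$$2^{|W|}\le(n+1)^\tau\le2^{\tau b}.$$
With (5.7) this gives $n/8\le3\tau b\le24rb^2/n$, contrary to the assumption on $r$. ∎

**Remark.** Set systems with property (5.3) are a standard tool for lower bounds on Boolean sums (Nechiporuk, 1971; Mehlhorn, 1979). Tracing a path along which one evaluation exceeds another is the device of Karchmer and Wigderson (1990).

## 6. The number of maxima when subexpressions are not shared

The circuit of Theorem 3.1 uses each function $h_e$ many times. Our next result shows that such reuse is essential, even when $R$ itself has a formula with $k$ maxima.

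**Theorem 6.1.** *There is a constant $\gamma>0$ with the following property. For infinitely many $k$, some complete program with right-hand side $(u_1,\dots,u_k,t)$ has relaxation value $\sum_i\max\{0,u_i\}$, and every formula computing its value function, with or without constants, has at least $2^{\gamma k/\log^2k}$ maxima.*

We need two facts on randomized communication. Let $F$ be a monotone $0$–$1$ function on the subsets of $[k]$. In the *monotone Karchmer–Wigderson game* of $F$, one player holds $J$ with $F(J)=1$, the other holds $J'$ with $F(J')=0$, and they must find an element of $J\setminus J'$.

(a) For infinitely many $k$ there is an $F$ for which every randomized protocol for this game with error at most $1/4$ exchanges $\Omega(k/\log k)$ bits. See Göös and Pitassi (2018), Theorems 1 and 3 and the reduction in Section 1.7, in the numbering of the arXiv version.

(b) Two integers of $k+1$ bits, one held by each player, can be compared with error at most $\eta$ by exchanging $O(\log(k/\eta))$ bits (Nisan, 1993).

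The conversion of a formula into a protocol follows Impagliazzo, Pitassi and Urquhart (1994) and Krajíček (1998). What has to be checked is that only the maxima contribute to its cost.

**Proof of Theorem 6.1.** Take $F$ from (a). In (5.1) let $V=\{0,1\}^k$ and $\varepsilon=F$. Let $d_i$ be the negative unit vector of $u_i$, and let $D(J)=\{d_i\mid i\notin J\}$. Consider a formula for $g$ with $r$ maxima. We may assume $r\le2^k$. By Lemma 5.2 its output has the value $F(J)$ under $D(J)$.

Regard the formula as a tree rooted at the output. Delete the subtrees that contain no branch; their values do not depend on $J$. Then suppress every node with one child, except for branches and the root. The leaves of the remaining binary tree are branches, so it has $O(r)$ nodes. Unless a node is a cut branch, its value is a fixed non-decreasing function of the values of its children.

Given $J$ and $J'$, call $\nu$ critical if $\nu[D(J)]>\nu[D(J')]$. The root is critical. The players find a critical node without a critical child as follows. They choose an edge that splits the current tree into parts each having at most $5/6$ of its nodes, and test the lower end of that edge. If it is critical they keep its subtree, and otherwise they delete its subtree. After $O(\log r)$ tests a single node remains. It is critical, and none of its original children is.

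By monotonicity this node is a branch $e$ that is cut by $D(J')$, and being critical it is not cut by $D(J)$. The second player names an $i\notin J'$ with $s_e(d_i)>0$. Then $i\in J$, and the game is solved.

Each node takes at most $2^k$ values, so a test amounts to comparing two ranks of at most $k+1$ bits. There are $O(k)$ tests. By (b), $O(\log k)$ bits per test keep the total error below $1/4$. From (a) we obtain $\log r\cdot\log k=\Omega(k/\log k)$. ∎

## 7. An example with a short formula but no short Gomory expression

The program of Theorem 4.1 has very large data. The following one has $2k+1$ rows and entries in $\{0,\pm1,\pm2\}$. It has $6k+3$ columns once each $q_i$ is written as a difference of non-negative variables:

$$\begin{aligned}\min\quad&\sum_{i=1}^k(x_i+x_i'+y_i+y_i')+z,\\
\text{subject to}\quad&x_i+x_i'-y_i-y_i'=u_i,\qquad i\in[k],\\
&x_i'+y_i'+2q_i=t_i,\qquad i\in[k],\\
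&x_1'+\dots+x_k'+z+2q_0=t_0,\\
&x,x',y,y',z\ge0,\quad\text{all variables integer.}\end{aligned}\tag{7.1}$$

Its relaxation has the value $R=\sum_i|u_i|$.

**Theorem 7.1.** *Every homogeneous circuit computing the value function of (7.1) on $Z^{2k+1}$ has at least $2^{k-1}$ maxima. With constants, this function is computed by a formula with $O(k)$ lines, of which $4k+1$ are maxima.*

**Proof.** Among the indices $i\in[k]$ with $t_i$ odd, let $n_+$ have $u_i>0$ and let $n_0$ have $u_i=0$.

The variables $x_i,x_i',y_i,y_i'$ together cost $|u_i|$ plus a non-negative even number. The cost $|u_i|$ is attainable unless $u_i=0$ and $t_i$ is odd. It forces $x_i'\equiv t_i\pmod2$ if $u_i>0$, and $x_i'=0$ otherwise. In the exceptional case the least cost is two, and it allows both $x_i'=0$ and $x_i'=1$. Hence
$$G=\begin{cases}R+\pi(t_0+n_+)&\text{if }n_0=0,\\R+2n_0&\text{if }n_0>0.\end{cases}\tag{7.2}$$

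For $d\in\{-1,1\}^k$, the set (4.1) is therefore
$$L(d)=\Big\{t\ \Big|\ t_0+\sum_{i:\,d_i=1}t_i\text{ is even}\Big\}.$$
These are $2^k$ distinct subgroups of index two. A subgroup of index two that is an intersection of subgroups must be one of them. For a homogeneous circuit with $r$ maxima, Lemma 4.3 gives $2r+1\ge2^k$, so $r\ge2^{k-1}$.

For the formula, put $\ell=t_0+\sum_iu_i$ and
$$\begin{aligned}
g_1&=\sum_i\max\{u_i+\pi(t_i),-u_i\}=R+n_++n_0,\\
g_2&=\sum_i\max\{u_i-\pi(t_i),-u_i\}=R-n_+,\\
g_3&=\sum_i\max\{u_i,-u_i,\pi(t_i)+\pi(u_i+t_i)\}=R+2n_0.
\end{aligned}$$
Constants enter only through $-\pi(t_i)=2\lceil(t_i-1)/2\rceil-t_i$. We claim that
$$G=\max\Big\{g_3,\ \Big\lceil\frac{g_1-\ell}2\Big\rceil+\Big\lceil\frac{g_2+\ell}2\Big\rceil\Big\}.\tag{7.3}$$
If $n_0=0$, both numerators have the parity of $t_0+n_+$ and their sum is $2R$, so the second term is $R+\pi(t_0+n_+)$. If $n_0\ge1$, the second term is at most $R+n_0/2+1\le g_3$. In both cases (7.3) agrees with (7.2). It contains $k+k+2k+1$ maxima. ∎

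A circuit with constants is the same thing as a homogeneous circuit in one more variable, evaluated where that variable equals one. So the value function of (7.1), which has no short Gomory expression, is obtained from a Gomory function with a short expression by holding one coordinate of the right-hand side at one.
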